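# COOLING AN ENDOGENOUS CURRICULUM: EXACT COVERAGE THRESHOLDS FOR INFORMATION-SEEKING SOFT-Q GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast a soft-Q program generator can be cooled when its reward is a Bayesian learner's information gain. For a nonincreasing temperature $\alpha_t$, we give necessary and sufficient conditions for four properties to hold for every learner of finite prior entropy. Coverage lags the reference by finitely many rounds exactly when $\inf\alpha_t>0$. The rollout has the same null sets as reference sampling exactly when $\inf\sqrt t\,\alpha_t>0$. Program frequencies converge to the reference exactly when $\inf t\alpha_t>0$. No program goes extinct exactly when $\sum_t\alpha_t\log t=\infty$. These criteria hold both for the Gibbs policy and for a table that takes one relaxed Bellman step per round, without time-scale separation. At fixed temperature and prior entropy $H$, the Gibbs rollout is a reference rollout with at most $H/\alpha$ rounds inserted on average, and this constant is optimal.

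## 1 INTRODUCTION

A generator that prefers informative programs may starve the others. Anonymous (2027) prevent this by bounding a soft-Q table and keeping its temperature away from zero. Their hitting-time bound is the reference waiting time multiplied by a factor exponential in program length over temperature. It treats information gain like any other bounded reward. They leave open the comparison of complete rollouts, and their tracking theorem does not cover an exact Bayesian learner.

We ask how much temperature is needed when the reward is information. A learner can receive only as much information, on average, as its prior entropy. The pressure to leave the reference should therefore run out. The difficulty is that a cold, lagging table might keep following old scores and never collect the information that is still available.

**Exact cooling thresholds.** Theorem 4.2 rules this out: the scores of all programs, sampled or not, are summable at every temperature. Theorem 4.5 then gives four exact thresholds. For example, $\alpha_t=1/(t\log^2t)$ never extinguishes a program, whereas $1/(t\log^{2+\varepsilon}t)$ can. For general bounded rewards, the critical order is $1/\log t$.

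**Whole rollouts at fixed temperature.** Theorem 4.6 shows that the Gibbs curriculum costs at most $H/\alpha$ more rounds than reference sampling on average, for every sequential decision problem. Theorem 4.7 gives the constant-step table an explicit hitting-time bound whose overhead is additive and polynomial.

## 2 RELATED WORK

**Cooling and exploration.** Hajek (1988) characterizes the successful schedules for simulated annealing. Singh et al. (2000) keep every action recurrent with a logarithmic inverse temperature, normalized by the current value gaps. Cesa-Bianchi et al. (2017) show that faster predetermined schedules can abandon an arm. We know of no earlier exact criterion for information rewards.

**Information budgets.** The score is the BALD score of Houlsby et al. (2011). Bounding collected information by prior entropy is standard (Orseau et al., 2013; Russo & Van Roy, 2016) and is Corollary 4.13 of Anonymous (2027). The closest precedent for Theorem 4.2 is Cohen et al. (2019). Their agent explores at a rate proportional to exactly optimized information gain, and they show that this rate tends to zero. We prove summability for a lagging optimizer with no forced exploration.

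**Soft acquisition.** Kirsch et al. (2021) sample from a softmax of acquisition scores, and Sukhija et al. (2024) add information gain to Boltzmann exploration. Chen et al. (2015) compare greedy selection multiplicatively with an optimal policy. Beygelzimer et al. (2009) obtain a fallback to passive learning from a minimum query probability. Our comparison with passive sampling is additive. It combines a summable probability floor with the splitting device of Nummelin (1978).

## 3 FORMAL MODEL

### 3.1 Programs and the learner

**Definition 3.1 (Tree and reference).** Programs are the $N\ge2$ leaves of a finite tree with root $o$. All have depth $L$, after padding with forced tokens. The reference $\rho$ is a positive law on programs, with minimum $\rho_*$. Write $u\succeq x$ if program $u$ extends prefix $x$, and write $\rho(x)$ and $\rho(\cdot\mid x)$ for prefix masses and conditionals. For a vector $F$ on programs, let $F[x]=\sum_{u\succeq x}F(u)$.

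**Definition 3.2 (Learner).** A learner has a positive prior $w_1$ on a finite or countable hypothesis set, with $H=\mathrm{Ent}(w_1)<\infty$, and kernels $p_m(\cdot\mid u)$ on a finite alphabet $\mathcal Y$. Draw $M\sim w_1$. Round $t$ samples $U_t\sim\mu_t$ and then $Y_t\sim p_M(\cdot\mid U_t)$, where $\mu_t$ is a function of the earlier rounds. Let $w_t$ and $\mathbb E_t$ be the posterior and the expectation given those rounds. With natural logarithms, set

$$I_t(u)=\mathrm{Ent}\Big(\sum_mw_t(m)p_m(\cdot\mid u)\Big)-\sum_mw_t(m)\,\mathrm{Ent}(p_m(\cdot\mid u)).$$

Write $I_{\max}=\log|\mathcal Y|$. The *collected* information is $d_t=\langle\mu_t,I_t\rangle$, and the *available* information is $X_t=\|I_t\|_1$.

### 3.2 Generators and coverage

**Definition 3.3 (Ideal and implemented generators).** At temperature $\alpha_t>0$, the ideal generator samples from

$$\mu_t^\star(u)=\rho(u)e^{(I_t(u)-W_t)/\alpha_t},\qquad W_t=\alpha_t\log\langle\rho,e^{I_t/\alpha_t}\rangle .$$

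The implemented generator stores an entry $q_t(x)$ for the edge into each nonroot node, starting from $q_1=0$. Set $V_t(u)=I_t(u)$ at leaves. At an internal node $x$ with children $y$, set

$$V_t(x)=\alpha_t\log\sum_y\rho(y\mid x)e^{q_t(y)/\alpha_t},\qquad \pi_t(y\mid x)=\rho(y\mid x)e^{(q_t(y)-V_t(x))/\alpha_t}.$$

It samples a path from $\pi_t$ and then updates every entry:

$$q_{t+1}=(1-a_t)q_t+a_tV_t,\qquad a_t=at^{-\beta},\quad 0<a\le1,\quad 0\le\beta<1. \tag{1}$$

This is relaxed soft value iteration (Geist et al., 2019). It is the model-based recursion of Anonymous (2027, Section C.2) with exact information as the only reward, after multiplying depth-$h$ rows by the discount $\gamma^h$. Entries stay in $[0,I_{\max}]$, so their projection is inactive when its radius is at least $\gamma^{1-L}I_{\max}$.

**Definition 3.4 (Coverage properties).** The *lag* is

$$\Delta=\sup_{T\ge0}\max_u\Big\{T-\sum_{t\le T}\frac{\mu_t(u)}{\rho(u)}\Big\}.$$

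- **(P1) Bounded lag.** $\Delta<\infty$ almost surely.
- **(P2) Same null sets.** Given each hypothesis, the law of $(U_t,Y_t)_{t\ge1}$ is mutually absolutely continuous with its law under independent sampling from $\rho$.
- **(P3) Reference frequencies.** Almost surely, the empirical law of $U_1,\dots,U_T$ converges to $\rho$.
- **(P4) No extinction.** Almost surely, every program is emitted infinitely often.

For a nonempty set $A$ of programs, let $T_A=\inf\{t:U_t\in A\}$.

## 4 CORE THEOREMS AND PROOF SKETCHES

We first bound the available information, then derive the thresholds, and finally fix the temperature. Constants $C$ depend only on the tree, $\rho$, $a$ and $\beta$. Section A contains all proofs.

### 4.1 A budget for uncollected information

**Lemma 4.1 (Standard information facts).** *For any generator, $0\le I_t(u)\le\mathrm{Ent}(w_t)$, and*

$$\mathbb E\sum_{r<t}d_r=H-\mathbb E\,\mathrm{Ent}(w_t), \tag{2}$$

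$$I_t(u)-d_t\le\mathbb E_tI_{t+1}(u)\le I_t(u), \tag{3}$$

$$\rho_*X_t\le\langle\rho,I_t\rangle\le W_t\le\langle\mu_t^\star,I_t\rangle. \tag{4}$$

**Theorem 4.2 (Summable scores).** *For either generator and any positive temperatures, possibly chosen from the past,*

$$\mathbb E\sum_{t\ge1}X_t\le CH.$$

*Proof idea.* The size of the score vector can change abruptly, but its direction has bounded quadratic variation when weighted by its size. While the direction is stable, following the largest table entries reaches a program that carries a fixed fraction of $X_t$. That path has probability at least $\rho_*$ at every temperature. Full proof: Section A.3.

**Corollary 4.3 (Summable floor).** *For either generator there are $R_t\ge0$, determined by the earlier rounds, such that*

$$\mu_t\ge e^{-R_t/\alpha_t}\rho,\qquad \mathbb E\sum_tR_t\le CH,\qquad \sum_ttR_t^2<\infty\ \text{ a.s.} \tag{5}$$

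*For the ideal generator one can take $C=1$. Both series also converge almost surely when $R_t$ is evaluated along a reference rollout.*

### 4.2 Four cooling thresholds

Summability is the only general restriction on how slowly information can decay.

**Lemma 4.4 (Slowly resolved doubt).** *Let $f_t>0$ be nonincreasing and summable, and let $0<\delta\le1/4$. There is a prior on $\theta\in\{0\}\cup\{2^{-j}:j\ge1\}$, with entropy at most $2\delta$ and mass at least $1-\delta$ at zero, with the following property. For all large $t$ and all $n<t$, after $n$ Bernoulli$(\theta)$ observations equal to zero, the next observation has information at least $f_t$.*

**Theorem 4.5 (Exact thresholds).** *Fix a tree, a reference, either generator, and a deterministic nonincreasing schedule $\alpha_t>0$. Each property holds for every learner if and only if the corresponding condition holds.*

| Property | Condition |
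|---|---|
| (P1) Bounded lag | $\inf_t\alpha_t>0$ |
| (P2) Same null sets | $\inf_t\sqrt t\,\alpha_t>0$ |
| (P3) Reference frequencies | $\inf_t t\alpha_t>0$ |
| (P4) No extinction | $\sum_t\alpha_t\log t=\infty$ |

*When a condition fails, the property fails for a learner with binary answers and arbitrarily small $H$, under a hypothesis whose prior mass is arbitrarily close to one.*

*Proof idea.* The two series in (5) give sufficiency. For necessity, let one branch of the tree test for a rare failure. Lemma 4.4 keeps that branch attractive even though no failure ever occurs. Full proof: Section A.6.

In particular, cooling no faster than $t^{-1/2}$ cannot change any almost-sure convergence rate of the posterior relative to reference sampling.

**Step sizes.** The restriction $\beta<1$ cannot be dropped. Take $L=1$, $a_t=1/t$, one informative program $u$ and one uninformative program. Then $q_t(u)\ge I_1(u)/t$ for $t\ge2$. Under $\alpha_t=1/(t\log^2t)$, the other program has probability $O(e^{-I_1(u)\log^2t})$ and goes extinct.

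### 4.3 The additive price of a fixed temperature

**Theorem 4.6 (A reference rollout with insertions).** *Let $\alpha_t=\alpha$ and use the ideal generator.*

*(i) Using independent randomness, rounds can be marked online so that, given $M$, the marked pairs $(U_t,Y_t)$ form an infinite reference rollout. The expected total number of unmarked rounds is at most $H/\alpha$.*

*(ii) Any stopping and decision rule for reference data can therefore be run on the curriculum, with the same joint law of hypothesis and decision, using at most $H/\alpha$ extra rounds on average. In particular,*

$$\mathbb ET_A\le\frac1{\rho(A)}+\frac H\alpha .$$

*(iii) For every $\alpha$ and every finite prior, the supremum of $\mathbb ET_A-1/\rho(A)$ over two-program models equals $H/\alpha$.*

*Parts (i) and (ii) hold for the implemented generator with $CH/\alpha$ in place of $H/\alpha$.*

The constant $C$ from Theorem 4.2 is exponentially large in the depth. For constant steps, a second argument gives a polynomial hitting-time overhead.

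**Theorem 4.7 (Explicit certificate for the table).** *Use the implemented generator with $\alpha_t=\alpha$ and $a_t=a$. Put*

$$\Theta=\frac{I_{\max}}\alpha,\qquad n=\Big\lceil\frac2a\log\frac{2^{L+2}(1+\Theta)}{\rho_*}\Big\rceil .$$

*Then, for every nonempty $A$,*

$$\mathbb ET_A-\frac1{\rho(A)}\le\mathbb E\Delta\le 3n(1+L\Theta)\frac H\alpha+\frac{L\Theta}a. \tag{6}$$

*Proof idea.* However data are collected, the ideal policy has total expected KL movement at most $H/\alpha$. This takes the place of a slow time scale. Along each path, the interior Bellman residuals telescope in time. Full proof: Section A.8.

## 5 FINITE-MODEL CONSEQUENCES

**The Boolean benchmark.** Anonymous (2027) use sixteen equiprobable hypotheses and binary answers. For the ideal generator, boundedness of the score alone multiplies the reference waiting time by at most $2^{1/\alpha}$. Theorem 4.6 instead adds at most $(\log16)/\alpha$ rounds, however rare the target program is.

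| $\alpha$ | Multiplicative bound | Additive bound (rounds) |
|---|---|---|
| 0.40 | 5.7 | 7.0 |
| 0.15 | 102 | 18.5 |
| 0.10 | 1024 | 27.8 |

**Finitely many hypotheses.** The counterexamples in Theorem 4.5 use countable priors, but truncation preserves them over long horizons. Suppose $\sum_t\alpha_t\log t<\infty$. For each $K\ge2$, some $K$-hypothesis learner has a program whose expected number of emissions before round $2^{K-1}$, under the most probable hypothesis, is bounded independently of $K$ (Section A.6).

## 6 LIMITATIONS

The results assume a correctly specified learner, exact scores, a fixed finite tree and no other reward. They do not cover Monte Carlo score errors, including those in the experiments of Anonymous (2027). Necessity concerns guarantees over all learners; a particular learner may tolerate faster cooling. Theorem 4.6 bounds the harm of information seeking and does not assert a speed-up. We do not claim that the constants for the implemented generator are optimal. No experiments were run.

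## 7 CONCLUSION

Information rewards exhaust themselves, even when a lagging table pursues them. Coverage therefore survives polynomial cooling and is lost in four stages, near the schedules $1$, $t^{-1/2}$, $t^{-1}$ and $(t\log^2t)^{-1}$. At fixed temperature, the ideal curriculum's worst-case delay relative to its reference is exactly $H/\alpha$ rounds.

## A COMPLETE PROOFS

### A.1 Proof of Lemma 4.1

Condition on the first $t-1$ rounds. The score $I_t(u)$ is the mutual information between $M$ and an answer to $u$, so it lies in $[0,\mathrm{Ent}(w_t)]$. Since $U_t$ is conditionally independent of $M$,

$$d_t=I(M;U_t,Y_t)=\mathrm{Ent}(w_t)-\mathbb E_t\mathrm{Ent}(w_{t+1}).$$

Summing gives (2).

Let $Y'$ be an additional answer to $u$, independent of everything else given $M$. The second term in the definition of $I_t(u)$ is a bounded martingale. The expected decrease of the first is $I(Y';U_t,Y_t)$, which lies in $[0,d_t]$ by data processing. This proves (3).

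Jensen's inequality and the identity $W_t=\langle\mu_t^\star,I_t\rangle-\alpha_t\mathrm{KL}(\mu_t^\star\|\rho)$ give (4). □

### A.2 Linear bounds on the table

Let $F_t^{L+1}=I_t$. For $1\le h\le L$, set $F_1^h=0$ and $F_{t+1}^h=(1-a_t)F_t^h+a_tF_t^{h+1}$. A soft value lies between the reference average and the maximum of its arguments. Induction on $t$ therefore gives, for $x$ at depth $h$ and at any temperatures,

$$\sum_{u\succeq x}\rho(u\mid x)F_t^h(u)\le q_t(x)\le F_t^h[x]. \tag{7}$$

With independent $\xi_i\sim\mathrm{Bernoulli}(a_i)$, another induction gives

$$F_t^h=\sum_{r<t}c_{t,r}^hI_r,\qquad c_{t,r}^h=a_r\,\mathbb P\Big(\sum_{r<i<t}\xi_i=L-h\Big).$$

The weight $c_{t,r}^h$ is the probability that $r$ is the $(L+1-h)$-th success counted backward from $t-1$. Hence

$$\sum_{s\le r<t}c_{t,r}^h=\mathbb P\Big(\sum_{s\le i<t}\xi_i>L-h\Big). \tag{8}$$

Put $c_{t,r}=\sum_{h=1}^Lc_{t,r}^h$, so that $\sum_rc_{t,r}\le L$. Markov's inequality applied to $2^{-\sum\xi_i}$ yields

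$$c_{t,r}\le2^{L-1}a_r\prod_{r<i<t}(1-a_i/2)\le2^La_r\,e^{-a(t-r)t^{-\beta}/2}. \tag{9}$$

For $t\le2r$, this is at most $2^La_re^{-a_r(t-r)/4}$, whose sum over $t>r$ is at most $2^{L+2}$. For $t>(1+\varepsilon)r$, it is at most $2^Le^{-c t^{1-\beta}}$ for some $c=c(a,\varepsilon)>0$. Consequently, for each fixed $\varepsilon>0$,

$$\sum_{t>r}t\,c_{t,r}\le Cr,\qquad \kappa_r:=\sum_{t>(1+\varepsilon)r}c_{t,r}\longrightarrow0. \tag{10}$$

### A.3 Proof of Theorem 4.2

For the ideal generator, and also for reference sampling, (4) gives $\rho_*X_t\le d_t$, and (2) finishes the proof. Now consider the implemented generator. Write $I_t=X_tv_t$ with $v_t$ a probability vector, taking $v_t=\rho$ if $X_t=0$. By (3), $\bar X_t=\mathbb EX_t$ is nonincreasing.

**Step 1: variation of the direction.** For $I=Xv$, define $\Psi(I)=X(2-\|v\|_2^2)\in[X,2X]$. For $I'=X'v'$, expansion gives

$$\Psi(I)-\Psi(I')=X'\|v'-v\|_2^2+\langle g,I-I'\rangle,\qquad g(u)=2+\|v\|_2^2-2v(u)\ge0.$$

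Each coordinate of $I_t$ is a supermartingale, so this identity shows that $\Psi(I_t)$ is one too. Let $\psi_t=\mathbb E\Psi(I_t)$. For a stopping time $\tau\in[s,t]$, apply the identity to $I_s$ and $I_\tau$. Optional stopping gives

$$\mathbb E\big[X_\tau\|v_\tau-v_s\|_2^2\big]\le\psi_s-\mathbb E\Psi(I_\tau)\le\psi_s-\psi_t. \tag{11}$$

**Step 2: unstable windows.** Let $\eta=\rho_*^L/(14L)$. Fix $s<t$ such that (8) is at least $1/2$ for every $h$. The old contribution $O=\sum_{r<s}c_{t,r}X_r$ is known at time $s$. Let $\tau$ be the first $r\in[s,t]$ at which

$$X_r\le2O/\eta\quad\text{or}\quad\|v_r-v_s\|_1>\eta,$$

and let $\tau=\infty$ if there is none. Optional stopping, (11) at $\tau\wedge t$, and $\|\cdot\|_1^2\le N\|\cdot\|_2^2$ give

$$\mathbb E[X_t;\tau\le t]\le\mathbb E[X_\tau;\tau\le t]\le\frac2\eta\mathbb EO+\frac N{\eta^2}(\psi_s-\psi_t). \tag{12}$$

**Step 3: stable windows.** Suppose $\tau=\infty$. Then $\|F_t^h\|_1>O/\eta$, and

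$$\big\|F_t^h-\|F_t^h\|_1v_s\big\|_1\le\sum_{r<t}c_{t,r}^hX_r\|v_r-v_s\|_1\le\eta\|F_t^h\|_1+2O\le3\eta\|F_t^h\|_1.$$

Starting at $x_0=o$, let $x_h$ be a child of $x_{h-1}$ with the largest entry. Each such child has at least its reference conditional probability, so $\mu_t(x_L)\ge\rho_*$. By (7),

$$F_t^h[x_h]\ge q_t(x_h)\ge\sum_y\rho(y\mid x_{h-1})q_t(y)\ge\rho_*F_t^h[x_{h-1}].$$

Dividing by $\|F_t^h\|_1$ gives $v_s[x_h]\ge\rho_*v_s[x_{h-1}]-6\eta$. Therefore $v_t(x_L)\ge\rho_*^L-7L\eta=\rho_*^L/2$, and

$$d_t\ge\tfrac12\rho_*^{L+1}X_t\qquad\text{on }\{\tau=\infty\}.$$

Combine this with (12). With $C_0=\max\{2\rho_*^{-L-1},2/\eta,N/\eta^2\}$,

$$\bar X_t\le C_0\Big(\mathbb Ed_t+\psi_s-\psi_t+\sum_{r<s}c_{t,r}\bar X_r\Big). \tag{13}$$

**Step 4: summation.** Take $\varepsilon=1/(8C_0)$ and $s(t)=\lceil t/(1+\varepsilon)\rceil$. Since $\beta<1$, the sum $\sum_{s(t)\le i<t}a_i$ tends to infinity, so (8) tends to one. Choose $t_0$ so that (13) applies for $t\ge t_0$ and $\kappa_r\le1/(4C_0)$ for $r\ge t_0$.

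Let $S=\sum_{t\le T}\bar X_t$. For each $r$, at most $\varepsilon r$ values of $t$ satisfy $s(t)\le r<t$. Thus

$$\sum_{t\le T}(\psi_{s(t)}-\psi_t)\le\varepsilon\sum_{r<T}r(\psi_r-\psi_{r+1})\le\varepsilon\sum_{r\le T}\psi_r\le2\varepsilon S.$$

Also, $r<s(t)$ is equivalent to $t>(1+\varepsilon)r$. Summing (13) and using (2) gives

$$S\le t_0\bar X_1+C_0H+\frac S4+\frac S4+C_0t_0\bar X_1\sup_r\kappa_r .$$

Since $\bar X_1\le NH$, we obtain $S\le CH$ uniformly in $T$. □

### A.4 Proof of Corollary 4.3

For the ideal generator take $R_t=W_t$. The floor follows from $I_t\ge0$. By (4), $R_t\le X_t$ always, and $R_t\le d_t$ on the generator's own rollout.

For the implemented generator take $R_t=\sum_{h=1}^L\|F_t^h\|_1=\sum_rc_{t,r}X_r$. We use the row-wise bound of Anonymous (2027, Lemma A.6). By (7), a step into depth $h$ has probability at least $e^{-\|F_t^h\|_1/\alpha_t}$ times its reference probability. Multiplying along the path gives the floor. By (10) and Cauchy–Schwarz,

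$$\sum_tR_t\le C\sum_rX_r,\qquad \sum_ttR_t^2\le L\sum_rX_r^2\sum_tt\,c_{t,r}\le C\sum_rrX_r^2.$$

It remains to show that $\sum_ttX_t^2<\infty$. The supermartingale maximal inequality gives

$$\mathbb P\Big(\sup_{t\ge2^j}X_t>2^{-j}\Big)\le2^j\bar X_{2^j}.$$

These bounds are summable by Theorem 4.2 and Cauchy condensation. Hence $tX_t\le2$ eventually, almost surely, and $\sum_tX_t<\infty$ gives the claim.

The same argument applies along a reference rollout, because (7) holds pathwise and $\sum_t\bar X_t\le H/\rho_*$ there. □

### A.5 Proof of Lemma 4.4

Let $\varphi(x)=x\log(1/x)$. By condensation, we can choose $j_0\ge1$ with $\sum_{j\ge j_0}2e\,2^jf_{2^{j-1}}\le\delta$. For $j\ge j_0$, give $\theta=2^{-j}$ the mass $\epsilon_j\le1/4$ that solves

$$\varphi(\epsilon_j)=2e\,2^jf_{2^{j-1}}.$$

Give the remaining mass $\epsilon_0$ to $\theta=0$. Since $\epsilon_j\le\varphi(\epsilon_j)$, we have $\epsilon_0\ge1-\delta$. Since $\varphi(\epsilon_0)\le1-\epsilon_0$, the entropy is at most $2\delta$.

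A belief with mass $b$ on $\theta$ and $1-b$ on zero has information

$$\varphi(b\theta)-b\varphi(\theta)+\varphi(1-b\theta)-b\varphi(1-\theta)\ge\theta\varphi(b).$$

Indeed, the first difference equals $\theta\varphi(b)$, and the second is nonnegative by concavity. Information is concave and nonnegative as a function of the belief. So any belief with masses $w_0$ at zero and $w_j$ at $2^{-j}$ has information at least $2^{-j}w_j\log(1+w_0/w_j)$.

After $n<2^j$ zeros, the posterior satisfies

$$w_j\ge\epsilon_j(1-2^{-j})^n\ge\epsilon_j/e,\qquad w_0/w_j\ge\epsilon_0/\epsilon_j\ge\epsilon_j^{-1/2}.$$

Its information is therefore at least $2^{-j}\varphi(\epsilon_j)/(2e)=f_{2^{j-1}}$. For $t\ge2^{j_0-1}$, choose $j$ with $2^{j-1}\le t<2^j$ and use monotonicity of $f$. □

### A.6 Proof of Theorem 4.5

Put $D_t=\frac12\sum_u\big(\sqrt{\mu_t(u)}-\sqrt{\rho(u)}\big)^2$. Given $M=m$, the curriculum and reference laws are equivalent at finite times, with likelihood ratio $\prod_t\mu_t(U_t)/\rho(U_t)$. Their one-step squared Hellinger distance is $D_t$.

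We use the Kabanov–Liptser–Shiryaev criterion (Shiryaev, 1996, Chapter VII, §6). For laws $P,Q$ that are equivalent at finite times, $P\ll Q$ if and only if $\sum_tD_t<\infty$ $P$-a.s., and $P\perp Q$ if and only if $\sum_tD_t=\infty$ $P$-a.s.

We also use the strong law for bounded martingale differences: almost surely, the empirical frequency of $u$ differs from $T^{-1}\sum_{t\le T}\mu_t(u)$ by $o(1)$. Every hypothesis has positive prior mass, so almost-sure statements hold given each of them.

**Step 1: sufficiency.** Let $z_t=R_t/\alpha_t$. The floor in (5) implies $1-\mu_t(u)/\rho(u)\le z_t$ and $\mathrm{TV}(\mu_t,\rho)\le z_t$.

*(P1).* If $\alpha_t\ge c>0$, then $\Delta\le c^{-1}\sum_tR_t<\infty$.

*(P2).* If $\sqrt t\,\alpha_t\ge c$, then $D_t\le Nz_t^2/\rho_*\le NtR_t^2/(c^2\rho_*)$. This is summable under both laws by Corollary 4.3. Apply the criterion in both directions.

*(P3).* If $t\alpha_t\ge c$, Kronecker's lemma gives $T^{-1}\sum_{t\le T}z_t\le(cT)^{-1}\sum_{t\le T}tR_t\to0$.

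*(P4).* Put $\bar\alpha_t=\min\{\alpha_t,1\}$. Minimizing $e^{-R/\bar\alpha_t}+R$ over $R\ge0$ gives

$$e^{-z_t}+R_t\ge\bar\alpha_t\big(1+\log(1/\bar\alpha_t)\big).$$

Suppose the right side were summable. Then $\sum_t\alpha_t<\infty$, so monotonicity would give $t\alpha_t\to0$. Hence $\log(1/\alpha_t)\ge\log t$ eventually, and $\sum_t\alpha_t\log t<\infty$. Under the stated condition the right side is therefore not summable. Since $\sum_tR_t<\infty$, we get $\sum_t\mu_t(u)=\infty$ for every $u$. The conditional Borel–Cantelli lemma gives recurrence.

**Step 2: a family of learners.** Take the shallowest node with at least two children, and let $y$ be one of its children. Then $0<\rho(y)<1$. Programs extending $y$ return a Bernoulli$(\theta)$ answer, and all others return zero. Given a positive, nonincreasing, summable sequence $f$, use the prior of Lemma 4.4 and condition on $\theta=0$.

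Let $J_r$ be the common score of the programs extending $y$. For all large $t$, we have $J_r\ge f_t$ for every $r\le t$. The soft value of equal entries is their common value. So if $y$ has depth $h$, then (8) gives

$$q_t(y)=\sum_{r<t}c_{t,r}^hJ_r\ge f_t/2$$

for large $t$. Entries in the other branches are zero. For either generator, every $u\not\succeq y$ and all large $t$, it follows that

$$\frac{\mu_t(u)}{\rho(u)}\le\frac1{1-\rho(y)+\rho(y)e^{f_t/(2\alpha_t)}},\qquad 1-\frac{\mu_t(u)}{\rho(u)}\ge\frac{\rho(y)}4\min\Big\{1,\frac{f_t}{\alpha_t}\Big\}. \tag{14}$$

**Step 3: necessity for (P1)–(P3).** Suppose $\inf_tt^\sigma\alpha_t=0$, where $\sigma\in\{0,\frac12,1\}$. Choose times with $t_{k+1}>kt_k$ and $t_k^\sigma\alpha_{t_k}\le2^{-k}$. Set

$$f_t=\sum_{k\ge1}k\,t_k^{\sigma-1}\alpha_{t_k}\mathbf 1\{t\le kt_k\}.$$

This sequence is positive and nonincreasing, and its sum is at most $\sum_kk^22^{-k}$. On the block $t_k<t\le kt_k$, we have $f_t/\alpha_t\ge kt_k^{\sigma-1}$. Now apply (14).

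- If $\sigma=0$, the block contributes at least $k-1$ to $\sum_t\min\{1,f_t/\alpha_t\}$. Hence $\Delta=\infty$.
- If $\sigma=\frac12$, it contributes at least $k-1$ to $\sum_t\min\{1,f_t/\alpha_t\}^2$. Since $D_t\ge(\rho(u)-\mu_t(u))^2/8$, the two laws are singular.
- If $\sigma=1$, then $\mu_t(u)\le e^{-k/2}/\rho(y)$ on the block. The frequency of $u$ at time $kt_k$ tends to zero.

**Step 4: necessity for (P4).** Suppose $\sum_t\alpha_t\log t<\infty$. The bound $\log x\le x$ gives $\varphi(\alpha_t)\le2\alpha_t\log t+t^{-2}$. Hence $f_t=2\varphi(\min\{\alpha_t,1/e\})$ is positive, nonincreasing and summable. By (14), $\mu_t(u)\le\alpha_t/\rho(y)$ for large $t$. Every $u\not\succeq y$ is therefore emitted only finitely often.

For the finite version in Section 5, keep only the atoms $j_0\le j\le j_0+K-2$ in Section A.5, and move the remaining mass to zero. The estimates are unchanged for $t<2^{j_0+K-2}$, and the time from which they apply does not depend on $K$. □

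### A.7 Proof of Theorem 4.6

**Parts (i) and (ii).** After drawing $U_t$, mark the round with probability $e^{-R_t/\alpha}\rho(U_t)/\mu_t(U_t)$, which is at most one by (5). Given $M$ and all earlier rounds and marks,

$$\mathbb P(\text{marked},\,U_t=u,\,Y_t=y)=e^{-R_t/\alpha}\rho(u)p_M(y\mid u).$$

The expected number of unmarked rounds is at most $\mathbb E\sum_tR_t/\alpha$, which Corollary 4.3 bounds for both generators. In particular, infinitely many rounds are marked.

Conditional on being marked, a round has law $\rho(u)p_M(y\mid u)$, whatever its time and past. The marked pairs are thus independent with this law given $M$. Running a reference rule on them proves (ii).

**Part (iii).** Let program $0$ be uninformative, with $\rho(0)=b$. Let program $1$ reveal $M$ with probability $\epsilon$ and otherwise return an erasure. Until $M$ is revealed, its score is $\epsilon H$, so

$$\mu_t^\star(0)=b/Z,\qquad Z=b+(1-b)e^{\epsilon H/\alpha}.$$

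Afterward the generator samples from $\rho$. Conditioning on the first round gives

$$\mathbb ET_{\{0\}}=1+(1-b/Z)\big[\epsilon/b+(1-\epsilon)\mathbb ET_{\{0\}}\big].$$

Solving, we obtain

$$\mathbb ET_{\{0\}}-\frac1b=\frac{1-1/Z}{1-(1-\epsilon)(1-b/Z)}\ \xrightarrow{\,b\to0\,}\ \frac{1-e^{-\epsilon H/\alpha}}\epsilon\ \xrightarrow{\,\epsilon\to0\,}\ \frac H\alpha.\qquad\square$$

### A.8 Proof of Theorem 4.7

For $t\le0$, set $I_t=0$, $q_t=0$, $W_t=d_t=0$ and $\mu_t^\star=\rho$. The constant-step recursion (1) and the lower bound in (3) then hold at all integer times. Let $S=\sum_{t\le T}\mathbb EW_t$.

**Step 1: the ideal policy moves slowly.** For any $s$ and $t$,

$$\alpha\mathrm{KL}(\mu_s^\star\|\mu_t^\star)=\langle\mu_s^\star,I_s-I_t\rangle+W_t-W_s. \tag{15}$$

Put $G_t=\mathbb E[W_t+\sum_{r<t}d_r]$. It vanishes for $t\le0$, and $0\le G_t\le H$ by Lemma 4.1. For $s\le t$, (3) bounds the expectation of (15) by $G_t-G_s$. Telescoping gives

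$$\alpha\sum_{t\le T}\mathbb E\,\mathrm{KL}(\mu_{t-k}^\star\|\mu_t^\star)\le kH\qquad(k\ge0). \tag{16}$$

In either time order, (4) also bounds (15) by $W_s/\rho_*+W_t$.

**Step 2: the table averages past targets.** On prefixes of depth $h$, define the law $\lambda_t^h(x)=\rho(x)e^{(q_t(x)-W_t^h)/\alpha}$, where $W_t^h\ge0$ normalizes it. Set $\lambda_t^{L+1}=\mu_t^\star$ and $W_t^{L+1}=W_t$.

The depth-$h$ marginal $\tilde\lambda$ of $\lambda_t^{h+1}$ is $\rho(x)e^{(V_t(x)-W_t^{h+1})/\alpha}$. By (1), $\lambda_{t+1}^h$ is the normalization of $(\lambda_t^h)^{1-a}\tilde\lambda^a$. This product has mass at most one by Hölder's inequality, so

$$W_{t+1}^h\le(1-a)W_t^h+aW_t^{h+1}. \tag{17}$$

For any law $\nu$ on programs, let $e_t^h=\mathrm{KL}(\nu^h\|\lambda_t^h)$, where $\nu^h$ is its depth-$h$ marginal and $\nu^{L+1}=\nu$. The same Hölder bound and data processing give $e_{t+1}^h\le(1-a)e_t^h+ae_t^{h+1}$.

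The rows of $\pi_t$ leading into depth $h$ are the conditionals of $\lambda_t^h$. The chain rule therefore gives $\mathrm{KL}(\nu\|\mu_t)\le\sum_{h\le L}e_t^h$. Unrolling the recursion yields, pathwise and for every $\nu$,

$$\mathrm{KL}(\nu\|\mu_t)\le\sum_{k\ge1}c_k\,\mathrm{KL}(\nu\|\mu_{t-k}^\star). \tag{18}$$

Here $c_k$ is the constant-step weight $c_{t,t-k}$. These weights sum to $L$, and (9) gives $\sum_{k>n}c_k\le2^Le^{-an/2}$.

**Step 3: bounding $S$.** Take $\nu_t=\mu_{t-n}^\star$ in (18). Use (16) for $k\le n$ and the last bound of Step 1 for $k>n$:

$$\alpha\sum_{t\le T}\mathbb E\,\mathrm{KL}(\nu_t\|\mu_t)\le LnH+\frac{2^{L+1}e^{-an/2}}{\rho_*}S.$$

The Gibbs variational inequality and $e^x\le1+2x$ on $[0,1]$ give

$$\langle\nu_t,I_t\rangle\le I_{\max}\mathrm{KL}(\nu_t\|\mu_t)+2d_t.$$

Also $W_t\le\langle\nu_t,I_t\rangle+\alpha\mathrm{KL}(\nu_t\|\mu_t^\star)$. Summing these bounds and using (2) and (16),

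$$S\le(2+n+Ln\Theta)H+\frac{\Theta\,2^{L+1}e^{-an/2}}{\rho_*}S.$$

The choice of $n$ makes the last coefficient at most $1/2$, and $n\ge4$. Therefore $S\le3n(1+L\Theta)H$.

**Step 4: telescoping along a path.** For a program $u$ with prefixes $x_1,\dots,x_L=u$, recursion (1) gives

$$\alpha\log\frac{\rho(u)}{\mu_t(u)}=V_t(o)-q_t(u)+\frac1a\sum_{h=1}^{L-1}\big(q_{t+1}(x_h)-q_t(x_h)\big).$$

We have $V_t(o)=W_t^1$, and summing (17) gives $\sum_{t\le T}W_t^1\le\sum_{t\le T}W_t$. Since $1-x\le\log(1/x)$ and $0\le q_t\le I_{\max}$,

$$\Delta\le\frac1\alpha\sum_{t\ge1}W_t+\frac{L\Theta}a.$$

Step 3 now gives the second inequality in (6). Finally, for every integer $k\ge1$,

$$1\ge\mathbb P(T_A\le k)=\mathbb E\sum_{t=1}^{T_A\wedge k}\mu_t(A)\ge\rho(A)\,\mathbb E[(T_A\wedge k)-\Delta].$$

Letting $k\to\infty$ proves the first. □
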